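# Near-Maximum Work Production from Multi-Spin Tapes through Chains of One-Bit Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Boyd, Crutchfield, and Gu showed that the work an efficient agent extracts from a tape is linear in the log-likelihood of its model. Their agent holds the model's predictive state, so its memory grows with the complexity of the environment. We show that, at an arbitrarily small loss per symbol, no individual agent needs to grow. We use the same idealized, externally driven agents and place them in series. If each tape symbol consists of at least two spins, a single chain of agents with *one bit of memory each* matches the maximum-likelihood $n$-state agent on every input string, up to that loss and an additive constant. Memoryless chains cannot do this. On single-spin tapes, three bits per agent suffice. For a given Markov model with $n$ contexts of length $O(\log n)$ and a fixed loss, $n$ agents are sufficient and, in the worst case, necessary, up to polylogarithmic factors. The lower bound covers all stochastic agents of bounded memory that repeat a fixed protocol. For a general $n$-state model our upper bound is $n^2$, up to such factors.

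## I. Introduction

How simple can a demon be and still profit from a complicated world? An information ratchet turns the regularities of a tape into work [2], and richer regularities appear to call for a larger ratchet. The principle of requisite complexity makes this precise: a ratchet that wastes nothing must remember whatever in the past predicts the future [3, 4].

Boyd, Crutchfield, and Gu [1] built a theory of learning on this principle. They assign to each predictive model an agent whose memory states are the model's states, and they show that choosing the agent with the most work amounts to choosing the model with the highest likelihood. In their construction and its sequel [5], a better model generally requires a larger device with its own tuned energy landscape.

The following determines how far that device can be shrunk when several agents work in series, each reading the exhaust of the one before. Three obstacles arise. The tape moves in one direction only. It comes with no blank space or block markers. And an agent with one bit of memory cannot locate itself in a long block, let alone compute there.

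Nevertheless, one bit per agent is enough, provided that each symbol carries two or more spins and a small loss per symbol is allowed. The key is that a run of one-bit agents can add any pattern of period $2^j$ to the tape at no work cost. This supplies the missing sense of position, and commutators turn it into arbitrary logic.

Sections II and III set out the framework, and Sec. IV builds the chain. Section V gives the main result, shows that one bit is minimal, and bounds the number of agents from above and below. Section VI discusses earlier work. The appendices complete the proofs.

## II. Framework

Each tape symbol consists of $b$ two-level systems, or *spins*, so the alphabet is $\mathcal Y=\{0,1\}^b$. The all-zero symbol is the *blank*. The sequence formed by the $i$th spin of every symbol is a *track*. Constants in $O(\cdot)$ may depend on $b$, and work is measured in units of $k_BT$.

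An *agent* has a finite memory $\mathcal X$, a start state, a Markov channel $M$ on $\mathcal X\times\mathcal Y$, and a strictly positive estimated distribution $q$ on $\mathcal X\times\mathcal Y$. In each cycle it applies $M$ to its memory and the current symbol, and then passes the symbol on. The mean work produced in a transition $z\to z'$ is

$$
\ln\frac{q(z)}{q'(z')},\qquad q'=qM. \tag{1}
$$

Reference [1] (Sec. IV and App. C) gives a quasistatic protocol that attains Eq. (1) for any $M$ and $q$, whatever the actual input. As there, ancillas that carry nothing between cycles do not count as memory. Reference [1] lets $q$ vary with time. Here both $M$ and $q$ are fixed, so the drive tells an agent nothing about its position.

An agent is *one-bit* if $|\mathcal X|\le2$. It is *reversible* if $M$ is a permutation and $q$ is uniform. A reversible agent produces exactly zero work on every input.

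A *chain* of *depth* $K$ is a list of $K$ agents with independent noise. In each cycle the symbol visits them in order. We write $w(y_{0:L})$ for the mean total work on the input $y_{0:L}=y_0\cdots y_{L-1}$. Resetting an agent afterward costs at most $\ln|\mathcal X|$, which affects only the additive constants below.

## III. Preliminaries

### A. Models and Likelihood

A *model* $\theta$ is a unifilar machine. Each state has a distribution for the next symbol, and the state and symbol together determine the next state. Let $\Theta_n$ be the set of models with at most $n$ states and any start state. It contains all $\epsilon$-machines of that size.

With $\ell(\theta|y_{0:L})=\ln\Pr_\theta(y_{0:L})$, the agent that Ref. [1] assigns to $\theta$ produces

$$
w_\theta(y_{0:L})=\ell(\theta|y_{0:L})+L\ln|\mathcal Y|. \tag{2}
$$

This is our benchmark.

We call $\theta$ *$(n,k)$-Markov* if, after the first $k$ symbols, its predictions depend only on the last $k$ symbols, and at most $n$ such contexts occur in words of positive probability.

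### B. A Second Law for Chains

Our converses use the following version of the integral fluctuation theorem [6].

**Lemma 1.** *If a chain has $r$ joint memory states, then for every start state and every $L$,*

$$
\sum_{u\in\mathcal Y^L}e^{w(u)}\le r|\mathcal Y|^L .
$$

*Proof.* For each $z'$ with $q'(z')>0$, the numbers $M_{z\to z'}\,q(z)/q'(z')$ form a distribution over $z$. They define a backward channel for each agent.

Let $W$ be the sum of Eq. (1) along a history. The history's probability times $e^W$ is its probability under the backward channels, given the final memories and the output tape. There are $r|\mathcal Y|^L$ such endpoints, so $\sum_u\langle e^W\rangle_u\le r|\mathcal Y|^L$. Jensen's inequality finishes the proof. ∎

### C. Reversible Circuits

A *circuit* is a sequence of NOT, CNOT, and Toffoli gates. We use three standard facts.

1. Every even permutation of the states of four or more spins is computed by a circuit without ancillas [7].
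2. A NOT with $j$ controls takes $O(j)$ gates, given one spare spin in an arbitrary state. That spin is restored [8].
3. If a function $f$ has a Boolean circuit of size $S$, its value can be XORed into a register with $O(S)$ gates and blank ancillas, which are restored. Given such circuits for an injective $f$ and for its inverse, one can replace $u$ by $f(u)$ in place: compute $f(u)$, use it to clear $u$, and swap [9].

## IV. Chain Architecture

Assume $b\ge2$ until stated otherwise. Call the first two tracks $a$ and $c$. Arithmetic on spins is modulo 2.

### A. Elementary Moves

Let $F$ be a map on two-sided sequences. A chain *implements $F$ with lag $\Delta$* if two conditions hold:

- $F(y)_j$ depends only on $y_{j-\Delta},\dots,y_{j+\Delta}$.
- When fed $y_0y_1\cdots$, the chain outputs $F(y)_{t-\Delta}$ at every time $t\ge2\Delta$.

Implementations compose and their lags add, provided the second map is translated by the lag of the first. Indeed, from time $2\Delta_1+2\Delta_2$ on, the second chain's output depends only on inputs it received at times $2\Delta_1$ or later. Our list of moves is closed under translation, so we compose them freely.

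Three moves each take $O(1)$ reversible one-bit agents.

1. **Permute the tracks.** This needs no memory.
2. **Shift one track by one site in either direction.** An agent that swaps its memory with a spin delays that track by one step. Delay every other track once, and delay the chosen track twice or not at all. The lag is 1.
3. **Apply $A:\ a_j\mapsto a_j+c_{j-1}c_j$ at every site.** Use the agent $(x;a,c)\mapsto(c;\,a+xc,\,x)$, where the memory is listed first. Then delay every track except $c$. The lag is 1.

### B. Position without a Counter

These moves treat all sites alike. The fourth breaks that symmetry.

4. **Add any $N$-periodic pattern to a track, where $N$ is a power of two.**

Write a track as a power series $a(D)=\sum_ta_tD^t$ over $\mathbb F_2$, and consider two reversible agents:

- The *differentiator* $(x;a)\mapsto(a;\,a+x)$, started at 0, outputs $(1+D)a$.
- The *integrator* $(x;a)\mapsto(x+a;\,x)$, started at $x$, outputs $(x+Da)/(1+D)$.

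Apply $N$ differentiators and then $N$ integrators with start states $x_1,\dots,x_N$. Since $(1+D)^N=1+D^N$, the output is

$$
D^Na+\frac{\sum_{i=1}^N x_i\,D^{N-i}(1+D)^{i-1}}{1+D^N}. \tag{3}
$$

The polynomials $D^{N-i}(1+D)^{i-1}$ have degree $N-1$ and distinct lowest terms. They therefore form a basis of the polynomials of degree below $N$, and the start states can make the second term of Eq. (3) any $N$-periodic sequence. Delaying the other tracks by $N$ completes the move, with $O(N)$ agents and lag $N$.

### C. Arbitrary Logic

Cut the tape into *blocks* of $N$ symbols. Move 4 flips a chosen spin in every block. Its commutator with $A$ acts only near the flipped spins, and further commutators isolate single gates. Appendix A carries this out and proves the following.

**Lemma 2.** *Let $N\ge32$ be a power of two and let $b\ge2$. Any circuit of $S$ gates on a block is implemented, on all blocks at once, by $O(NS)$ reversible one-bit agents with lag $O(NS)$. For $b=1$ the same holds with reversible agents of at most eight states.*

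### D. A One-Bit Harvester

We will use circuits to compress each block, leaving a run of blanks. The last agent must harvest these runs without knowing where they begin.

**Lemma 3.** *For each $N\ge4$ there is a one-bit agent with the following property. If its input has length $L$ and contains at most $L/N$ designated disjoint intervals of blanks, of total length $B$, then*

$$
w\ge B\ln|\mathcal Y|-O\!\left(LN^{-1/2}\ln N\right).
$$

*Proof.* Put $\delta=N^{-1/2}$. The agent is either *idle* or *active*. It starts idle and always outputs a fresh uniform symbol. When idle, it becomes active with probability $\delta$. When active, it stays active exactly when it reads a blank.

Let $q$ give each memory state weight $1/2$. Given idle, its estimate of the symbol is uniform. Given active, it assigns $1-\delta$ to the blank and spreads $\delta$ evenly over the other symbols. Then $q'$ is uniform. By Eq. (1):

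- an idle cycle yields 0;
- an active cycle on a blank yields $\ln|\mathcal Y|+\ln(1-\delta)$;
- any other active cycle yields at least $\ln\delta$.

Each cycle of the third kind follows a separate activation, so their expected number is at most $\delta L$. Each blank interval contains at most $1/\delta$ idle cycles on average. Since $\ln(1-\delta)\ge-2\delta$,

$$
w\ge\Big(B-\frac{L}{N\delta}\Big)\ln|\mathcal Y|-2\delta L-\delta L\ln\frac1\delta .\qquad∎
$$

## V. Work–Likelihood Correspondence for Chains

### A. One Bit Suffices

**Theorem 1.** *Let $b\ge2$, $n\ge1$, and $\eta>0$. There are a constant $C$ and a chain of one-bit agents, all reversible except the last, such that for every $L$ and every $y_{0:L}$,*

$$
\boxed{\;w(y_{0:L})\ \ge\ \max_{\theta\in\Theta_n}\ell(\theta|y_{0:L})+L\ln|\mathcal Y|-\eta L-C.\;} \tag{4}
$$

*For $b=1$ the same holds with agents of at most eight states.*

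The chain is fixed before the data arrive. It competes with the agent that thermodynamic learning would select in hindsight, and it needs no copies of the data.

*Proof.* For $u\in\mathcal Y^N$ let $P(u)=Z^{-1}\max_{\theta\in\Theta_n}\Pr_\theta(u)$. This is Shtarkov's normalized maximum likelihood [10].

To bound $Z$, fix a transition function and a start state. Words with the same counts of state–symbol pairs are equally likely under every choice of probabilities. Each such class therefore contributes at most 1, and

$$
Z\le n^{n|\mathcal Y|+1}(N+1)^{n|\mathcal Y|}.
$$

List the words in decreasing order of $P$. Let $F$ send the word of rank $i=0,1,\dots$ to the $N$-digit numeral for $i$ in base $|\mathcal Y|$. Since $(i+1)P(u)\le1$, the number $B(u)$ of leading blanks in $F(u)$ satisfies

$$
B(u)\ln|\mathcal Y|\ge\ln\big(|\mathcal Y|^NP(u)\big)-\ln|\mathcal Y|. \tag{5}
$$

Applying $F$ to one of two adjacent blocks is an even permutation of the pair, since it consists of an even number of copies of $F$. By Fact 1 and Lemma 2, used with block length $2N$, a reversible chain applies $F$ to every block with some lag $\Delta$. Follow that chain with the harvester.

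Fix $\theta\in\Theta_n$ with $\Pr_\theta(y_{0:L})>0$. By unifilarity, the probability of a block $u$ given the preceding data is at most $ZP(u)$. Sum Eq. (5) over the blocks contained in $[\Delta,L-\Delta)$. The omitted symbols contribute nonpositive terms to $\ell$, so the total number $B$ of these blanks obeys

$$
B\ln|\mathcal Y|\ge w_\theta(y_{0:L})-\frac LN\ln\big(Z|\mathcal Y|\big)-O(\Delta+N).
$$

Lemma 3 now gives Eq. (4) once $N$ is a large enough power of two. ∎

### B. Zero Bits Do Not

**Corollary.** *Let $b\ge2$, and let the input be any stationary process, with entropy rate $h_\mu$ in nats. The supremum of $\liminf_L\langle w\rangle/L$ over chains of one-bit agents is $\ln|\mathcal Y|-h_\mu$, and no chain of finite agents does better. Chains of memoryless agents attain at most $\ln|\mathcal Y|-H[Y_0]$.*

*Proof.* Apply Theorem 1 with $n$ large enough to include the order-$k$ Markov approximation of the process. The work rate is then at least $\ln|\mathcal Y|-H[Y_k|Y_{0:k}]-\eta$. Let $k\to\infty$ and $\eta\to0$.

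Conversely, Lemma 1 and Gibbs' inequality give

$$
\langle w\rangle\le L\ln|\mathcal Y|-H[Y_{0:L}]+\ln r .
$$

For a memoryless chain the work is additive over symbols, so we may use this bound with $L=r=1$. ∎

Thus one bit is the exact threshold when $b\ge2$. For example, on a tape that cycles through the alphabet with a random phase, memoryless chains gain nothing and one-bit chains approach $\ln|\mathcal Y|$ per symbol.

The hypothesis $b\ge2$ is also necessary for the architecture of Theorem 1, as App. B shows.

**Proposition.** *Let $b=1$ and $d\ge2$. There is a sequence of period $2^d-1$ on which every chain of reversible one-bit agents, followed by one arbitrary $r$-state agent, has asymptotic work rate at most $d^{-1}\ln(2r^2)$.*

By Eq. (2), the agent matched to this sequence gains $\ln2$ per symbol.

### C. Requisite Depth

The universal chain of Theorem 1 is very long. A chain designed for one model can be much shorter.

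**Theorem 2.** *Let $b\ge2$, $n\ge2$, $k\ge1$, and $0<\eta\le1/2$. For each model $\theta$ as below there are a constant $C$ and a chain of $K$ one-bit agents such that*

$$
w(y_{0:L})\ge w_\theta(y_{0:L})-\eta L-C\quad\text{for all }y_{0:L},
$$

*where*

- $K\le n\,(k/\eta)^{O(1)}$ *if $\theta$ is $(n,k)$-Markov;*
- $K\le n^2\,(\eta^{-1}\log_2 n)^{O(1)}$ *if $\theta\in\Theta_n$.*

*All agents but the first and last are reversible. For $b=1$ the same holds with agents of at most eight states.*

Appendix C gives the construction. The first agent spends a little work to erase occasional stretches of tape. The reversible agents use those stretches as workspace for arithmetic coding.

The linear dependence on $n$ cannot be improved beyond logarithms, even by agents with arbitrary real parameters.

**Theorem 3.** *Fix $b\ge1$, $r\ge2$, and $\eta>0$. There is $\kappa>0$ such that, for all large $n$, some sequence $y$ of period $n$ has both of these properties:*

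1. *An $(n,k)$-Markov model $\theta\in\Theta_n$ with $k=\lceil3\log_{|\mathcal Y|}n\rceil$ has $w_\theta(y_{0:L})=L\ln|\mathcal Y|$.*
2. *Every chain of at most $\kappa n/\ln n$ agents, each with at most $r$ states, has $\limsup_L w(y_{0:L})/L\le\eta$.*

The proof is in App. D. For Markov models of this order and a fixed small loss, Theorems 2 and 3 show that the worst-case depth is $n^{1+o(1)}$.

The chain's joint memory is large, so requisite complexity is not violated. But that principle counts only the $\log_2n$ bits needed to hold the predictive state. A chain of small agents must also encode the model itself, and this is what forces nearly $n$ of them.

## VI. Searching for Minimal Demons

The idea of compressing a record and then extracting work from the freed blanks goes back to Bennett [11] and Zurek [12]. Touzo, Marsili, Merhav, and Roldán related optimal work extraction to minimum description length [13]. We use these ideas, together with standard universal and arithmetic codes [10, 14].

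Ratchets in series were proposed by Boyd, Mandal, and Crutchfield [3]. They suggested that a "swarm" could overcome the inefficiency of a single autonomous ratchet, and they deferred the detailed analysis. The closest recent work we know is Merhav's [15], which treats universal work extraction from individual sequences by cascades of detailed-balance ratchets. In that model, the length of the segment a stage acts on and its number of states are design parameters. Here the agents are driven, and those parameters are held at one symbol and two states (eight for $b=1$), however complex the data and however small the loss. To our knowledge, neither this sufficiency nor the accompanying depth bounds were known.

Computing with spatially uniform controls also has a history. Lloyd's polymer architecture [16], which Schulman and Vazirani used for cooling [17], relies on a built-in periodic structure. Morita surveys two-state reversible elements that are universal when wired into general circuits [18]. Our use of commutators with bit flips follows Salo [19, 20], who starts from gates placed at a chosen site or on a chosen sublattice. Equation (3) creates such a sublattice from one-way, one-bit agents. It rests on an identity familiar from additive cellular automata [21]. Theorem 3 adapts Shannon's counting argument [22].

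Theorem 1 does not come from factoring the model's automaton. By Krohn–Rhodes theory [23], a cascade of deterministic two-state machines cannot even count modulo three. Our chains compete with the model without tracking its state indefinitely.

## VII. Conclusion

When symbols have at least two spins, chains of idealized one-bit agents recover the maximum-likelihood work on every string, up to an arbitrarily small loss per symbol and an additive constant. Since there are only finitely many reversible one-bit agents, the model is encoded in the order of standard parts. For Markov models with $n$ contexts of logarithmic length and a fixed loss, the worst-case number of parts is $n$, up to polylogarithmic factors.

Three questions remain open. For general $n$-state models, the worst-case depth lies between roughly $n$ and $n^2$. For single-spin tapes, we have not determined whether stochastic one-bit agents suffice. Finally, our integrators never recover from a memory error, and we do not know whether equally small agents can form a self-correcting chain.

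## Appendix A: Gates from Elementary Moves

We prove Lemma 2, first for $b\ge2$ and $N\ge16$. An instruction such as $a_u\mathrel{+}=c_v$ is understood to act together with all its translates by multiples of $N$. For involutions write $[F,G]=FGFG$. The indices $s,t,u,v$ lie in $[0,N)$.

*Pairs of CNOTs.* Move 4 provides NOT gates. Flipping $c_{v+1}$ changes $c_vc_{v+1}$ by $c_v$, and it changes $c_{v+1}c_{v+2}$ by $c_{v+2}$. So the commutator of this flip with $A$, conjugated by a shift of track $a$, is

$$
G_{u,v}:\qquad a_u\mathrel{+}=c_v,\qquad a_{u+1}\mathrel{+}=c_{v+2}.
$$

Exchanging the tracks gives

$$
G'_{v,t}:\qquad c_v\mathrel{+}=a_t,\qquad c_{v+1}\mathrel{+}=a_{t+2}.
$$

*CNOTs within a track.* Two periodic CNOTs commute if neither one's target is the other's control, modulo $N$. Suppose $t-u\notin\{-2,-1,0,1\}$ modulo $N$. Then the second instruction in each pair commutes with the other three, and it cancels from the commutator. What remains is

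$$
[G_{u,v},G'_{v,t}]=(a_u\mathrel{+}=a_t).
$$

For any other $t\ne u$, choose $s$ so that neither $s-u$ nor $t-s$ lies in that set. At most eight values of $s$ are excluded. Then

$$
[a_u\mathrel{+}=a_s,\ a_s\mathrel{+}=a_t]=(a_u\mathrel{+}=a_t).
$$

*The remaining gates.* If $G$ has the form $a\mapsto a+f(c)$ and $t\ne u$, direct substitution gives

$$
[a_t\mathrel{+}=a_u,\ G]=\big(a_t\mathrel{+}=f_u(c)\big).
$$

Taking $G=G_{u,v}$ gives $a_t\mathrel{+}=c_v$. Taking $G=A$, $t=0$, and $u=1$ gives the Toffoli gate $a_0\mathrel{+}=c_0c_1$.

Track permutations now give every CNOT within a block. Three CNOTs swap two spins, and $O(1)$ swaps carry the Toffoli gate to any three spins. Each gate has used $O(N)$ unit shifts and $O(1)$ other moves. It therefore costs $O(N)$ agents and $O(N)$ lag.

*Single spins.* For $b=1$, regard consecutive pairs of spins as two-spin symbols. Move 4 is performed directly on the single track, with twice the period.

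Each agent used in Moves 1–3 is simulated by an agent that holds the original memory bit, a buffer spin, and an alternating phase bit. In the first phase it swaps the incoming spin with the buffer. In the second it applies the original gate to the memory, the buffer, and the incoming spin, and then makes the same swap. This is a permutation with eight memory states.

The output is delayed by one spin, and a further delay agent realigns the pairs. The outputs of the simulated agents depend only on their last two inputs, so the extra delay merely increases the lag. ∎

## Appendix B: Reversible One-Bit Agents on Single Spins

We prove the Proposition. Let $y$ be a maximal-length shift-register sequence of degree $d$, and put $P=2^d-1$. Its $P$ shifts are exactly the nonzero solutions of a linear recurrence with primitive characteristic polynomial, and its $P$ windows of length $d$ are distinct [24]. That polynomial is coprime to $1+D$, so $1+D$ permutes the shifts.

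Every permutation of two bits is affine. Inspecting the six invertible linear parts shows that a reversible one-bit agent multiplies its input by

$$
1,\qquad D,\qquad 1+D,\qquad\text{or}\qquad D/(1+D),
$$

and adds a sequence of eventual period at most two.

Each of these operations preserves the class of sequences that eventually equal a shift of $y$ plus a pattern whose period is a power of two. Division by $1+D$ at most doubles that period. Since $P$ is odd, the phases of the two summands are jointly equidistributed. Hence each $u\in\{0,1\}^d$ has limiting frequency $f(u)\le1/P$ at the input of the last agent.

Let $w^*(u)$ be that agent's mean work on $u$, maximized over start states. Lemma 1 gives $\sum_ue^{w^*(u)}\le r^22^d$. Cut its input into words of length $d$ and average over the $d$ offsets. The work rate is at most

$$
\frac1d\sum_uf(u)w^*(u)\le\frac1d\ln\sum_uf(u)e^{w^*(u)}\le\frac1d\ln(2r^2).\qquad∎
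$$

## Appendix C: Designing Short Chains

We prove Theorem 2 with loss $O(\eta)$ per symbol. Rescaling $\eta$ then gives the statement. We may assume $\Pr_\theta(y_{0:L})>0$.

Put $\lambda=k/\eta$ and $S=n$ in the Markov case. Put $\lambda=\eta^{-1}\log_2n$ and $S=n^2$ in the general case. Below, "poly" means polynomial in $\lambda$. Let $m$ and $N$ be the least powers of two such that

$$
m\ge14\,\eta^{-1}\ln(1/\eta),\qquad N\ge\max\{\lambda,\ \eta^{-3},\ 8m\}.
$$

### 1. A Computable Block Distribution

Replace each next-symbol distribution of $\theta$ by one that is at least $1-\eta$ times as large and has $O(\log(1/\eta))$ binary digits. To do so, scale it by $1-\eta$, round up, and give the remaining mass to any symbol.

Define a distribution $Q_0$ on $\mathcal Y^N$ from the rounded model as follows.

- In the Markov case, predict uniformly for the first $k$ symbols and after any context that $\theta$ never produces. Otherwise use the rounded predictions.
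- In the general case, pad the number of states to the next power of two and average over all start states.

Let $Q$ be the equal mixture of $Q_0$ and the uniform distribution. Since $N\ge\lambda$, each block $u$ of the data satisfies

$$
\ln Q(u)\ge\ln\Pr\nolimits_\theta(u\mid\text{preceding data})-O(\eta N). \tag{C1}
$$

The $Q$-probability of any prefix is a binary fraction with poly digits. It can be computed with $S\cdot$poly gates and poly blank ancillas, which are restored.

Indeed, one lookup in the model's table takes $n\cdot$poly gates, using a multiply controlled NOT for each nonzero bit of the table. To evaluate one run of the model, perform at most $N$ lookups into fresh registers and multiply the probabilities. Add the product to an accumulator, and then undo the multiplication and the lookups. In the general case, repeat this for every start state with the same ancillas.

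### 2. Coding in Place

Use the Shannon–Fano–Elias code [14]. Partition $[0,1)$ into intervals of lengths $Q(u)$, in lexicographic order. Truncate the midpoint of $u$'s interval to $\lceil\log_2(1/Q(u))\rceil+1$ binary digits. The result lies in that interval, so it determines $u$. Its length is between 2 and $bN+2$. Pad it with zeros to length $bN+2$.

Encoding, and decoding symbol by symbol, each need $O(N)$ prefix probabilities and poly arithmetic. By Fact 3, a circuit of $S\cdot$poly gates replaces two blank spins and the block $u$ by the padded codeword. It uses poly further blank ancillas and restores them.

The first two digits go to the two extra spins. The block then ends in $B(u)$ blanks, where

$$
B(u)\ln|\mathcal Y|\ge\ln\big(|\mathcal Y|^NQ(u)\big)-\ln|\mathcal Y|. \tag{C2}
$$

Let $R$ be the least power of two that is at least $4N/\eta$ and at least twice the number of ancillas. Thus $R$ is poly. Group the tape into *cells* of $R$ symbols and *frames* of $m$ cells, numbered $0,\dots,m-1$.

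### 3. Buying Workspace

The first agent has states *pass* and *erase*, and it starts in *pass*. It leaves the symbol alone in the former state and blanks it in the latter. Then, with probability $1/R$, it redraws its state from $\pi=(1-\eta,\eta)$. Its estimate is $q(x,y)=\pi(x)/|\mathcal Y|$. Hence

$$
q'(\text{pass},y')\le\frac{\pi(\text{pass})}{|\mathcal Y|}\Big(1+\frac{\eta|\mathcal Y|}R\Big),\qquad q'(\text{erase},y')\le\pi(\text{erase}).
$$

A cycle $x\to x'$ therefore yields at least

$$
\ln\frac{\pi(x)}{\pi(x')}-\frac{\eta|\mathcal Y|}R-\mathbf 1[x'=\text{erase}]\ln|\mathcal Y|.
$$

The first terms telescope to a nonnegative number. At any time the agent is erasing with probability at most $\eta$. Its total cost is thus $O(\eta L)$.

A given block meets the erasing state with probability at most $\eta+N\eta/R\le2\eta$.

Now consider two consecutive cells. The second is fully erased if three things happen: a redraw occurs during the first cell, the last such redraw selects *erase*, and no redraw occurs during the second cell. Conditional on any earlier history, this has probability at least

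$$
(1-e^{-1})\,\eta\,(1-1/R)^R\ge\eta/7 .
$$

A frame contains $m/2$ disjoint such pairs. So, except with probability $e^{-m\eta/14}\le\eta$, one of its cells $1,\dots,m-1$ is entirely blank.

### 4. Finding the Workspace

The blank cell lies at an unknown position, and it must be fetched without using blank ancillas. Read the cells as binary numbers $v_0,\dots,v_{m-1}$, with their lowest digits in their last blocks. For $i=1,\dots,m-1$:

1. XOR the constant $i$ into $v_i$.
2. Swap $v_0$ and $v_i$ if $\min(v_0,v_i)=i$.
3. XOR $i$ into $v_i$ again.

*The blank arrives.* If cell $i$ starts blank, then $v_0\le i$ after round $i$, and no later swap occurs. Cell 0 therefore ends blank outside its last block.

*Little data is disturbed.* A nontrivial swap is of one of two kinds.

- Cell $i$ was blank. This happens at most once, since it ends all swapping.
- The value of $v_0$ was $i$, and cell $i$ ends blank. If that cell originally held a number below $m$, only its last block changes. Otherwise $v_0\ge m$ afterward, and no further swap of this kind occurs.

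Apart from cell 0 and at most two other cells, then, only last blocks change. The disturbed fraction of the frame is at most $3/m+N/R=O(\eta)$.

*The circuit is small.* The predicate $g=\mathbf 1[\min(v_0,v_i)=i]$ is invariant under the swap. It is a sum modulo 2 of $O(m)$ conjunctions, because

$$
g=\mathbf 1[v_0=i]\,\mathbf 1[v_i\ge i]+\mathbf 1[v_i=i]\,\mathbf 1[v_0\ge i+1],\qquad
\mathbf 1[v\ge j]=1+\sum_{l<j}\mathbf 1[v=l].
$$

Borrow a spin $s$, in any state, from a third cell. By Fact 2, the update $s\mathrel{+}=g$ takes poly gates. Perform the following twice: swap the two cells controlled on $s$, and then apply $s\mathrel{+}=g$. This restores $s$ and swaps the cells exactly when $g=1$.

### 5. Work and Depth

After this procedure, encode every block of cells $1,\dots,m-1$, drawing blank spins from cell 0. On success, at least $R-N\ge3R/4$ such spins are available. The ancillas need at most $R/2$ of them, and the extra digits need at most $2mR/N\le R/4$. On failure the circuit scrambles the frame, which costs no work.

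The whole frame circuit has $S\cdot$poly gates. By Lemma 2 with block length $mR$, it is implemented by $S\cdot$poly reversible agents. Append the harvester for block length $N$.

Call a data block *lost* if it meets the eraser, lies in cell 0, lies in a failed frame, or is disturbed while the workspace is fetched. The expected fraction of lost blocks is $O(\eta)$, and each forfeits at most $N$ blanks. Equations (C1) and (C2) therefore give

$$
\langle B\rangle\ln|\mathcal Y|\ge w_\theta(y_{0:L})-O(\eta L)-C,
$$

where $C$ accounts for the lag and for incomplete frames. Apply Lemma 3 conditionally on the harvester's input. Its loss is $O(\eta L)$ because $N\ge\eta^{-3}$. Subtracting the eraser's cost finishes the proof. ∎

## Appendix D: Proof of the Depth Lower Bound

We prove Theorem 3. Constants here may depend on $r$. Draw $u$ uniformly from $\mathcal Y^n$ and put $y=uuu\cdots$.

*The model.* For $k\le n/2$, equality of the cyclic length-$k$ subwords at two distinct positions imposes $k$ independent constraints. So all $n$ of these subwords differ, except with probability $n^2|\mathcal Y|^{-k}\le1/n$. In that case the $n$-state cycle that emits $y$ is $(n,k)$-Markov and has likelihood 1. This gives property 1.

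*Removing the energy parameters.* Suppose a chain of depth $K\le\kappa n/\ln n$ violates property 2. Its work per cycle is bounded, so $w(y_{0:L})>\eta L$ for some multiple $L$ of $n$.

Let $\mu$ be the distribution of the joint memory, averaged over the starts of these $L/n$ periods. Let $p_i$ be the distribution of agent $i$'s memory and input, averaged over one period started from $\mu$. Equation (1) gives the mismatch identity (compare [25])

$$
\frac wL=\sum_{i=1}^K\Big[H(p_iM_i)-H(p_i)-D_{KL}(p_i\|q_i)+D_{KL}(p_iM_i\|q_iM_i)\Big]. \tag{D1}
$$

By data processing, $\sum_i\big[H(p_iM_i)-H(p_i)\big]>\eta$.

*Rounding.* Round each $M_i$ to a channel $\tilde M_i$ whose entries are multiples of $n^{-4}$, with error $O(n^{-4})$ per row. Start both chains from $\mu$ and couple them for one period. They disagree with probability $O(nK\cdot n^{-4})=O(n^{-2})$.

The new averages $\tilde p_i$ are therefore within $O(n^{-2})$ of $p_i$. Each entropy in Eq. (D1) changes by $O(n^{-2}\ln n)$.

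Choose estimates $\tilde q_i$ whose entries are positive multiples of $n^{-4}$ and which satisfy $\tilde q_i\ge(1-r|\mathcal Y|n^{-4})\,\tilde p_i$. Then $D_{KL}(\tilde p_i\|\tilde q_i)=O(n^{-4})$.

Apply Eq. (D1) to the rounded chain and drop its last, nonnegative term. Started from $\mu$, the rounded chain has mean work on $u$ at least

$$
\eta n-O(\ln n)\ge\eta n/2
$$

for large $n$. The same then holds for some deterministic start state.

*Counting.* Put $K_0=\kappa n/\ln n$. There are $n^{O(K_0)}$ rounded chains of depth at most $K_0$, including the choice of start states. By Lemma 1, each gains $\eta n/2$ on at most a fraction $r^{K_0}e^{-\eta n/2}$ of the words $u$. Property 2 thus fails with probability at most

$$
e^{O(\kappa n)-\eta n/2}.
$$

This tends to zero when $\kappa$ is small enough, so some $u$ has both properties. ∎
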